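# Limits of Auditing Pay-Per-Token with Approximate Model Access

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider who charges per token can inflate a bill by reporting a longer tokenization of the same text. Recent work shows how an auditor with the model's exact next-token probabilities can detect such misreporting, and reports that approximate probabilities work similarly well in experiments. We determine what can be guaranteed when outputs have bounded length, the reporting policy is fixed, and the served logits may differ from the auditor's by at most $\eta$.

Every model has a *blind spot*: an overcharge up to which some provider evades all valid audits forever, and above which one audit catches every provider. The blind spot is positive whenever the text does not determine the token count, and we find its exact worst-case growth as $\eta\to0$. Our main construction takes any model whose outputs open with a fixed splittable token and builds a reference model with the same texts and nearly the same bills. Under that reference, a provider can undetectably bill one token per character, with probability $1-\delta$, after an initial segment carrying about $2\log(1/\delta)/\eta^2$ coin flips' worth of uncertainty. The constant $2$ is asymptotically optimal.

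## 1 Introduction

Users of a large language model (LLM) receive text but pay for tokens. Since a text has many tokenizations, a provider can charge for a longer one than its model generated (Artola Velasco et al., 2025b).

Artola Velasco et al. (2025a) address this problem with a sequential audit. It compares each reported count with the model's average count for the same text. Under a positivity condition on its bets, their guarantee is that faithful providers are rarely flagged and any overcharge is eventually detected. The analysis requires exact next-token probabilities, although their experiments with quantized models suggest that approximate ones suffice.

An auditor will often have only approximate probabilities, because logits vary with hardware, batching and numerical precision (Karvonen et al., 2025). A fair audit must tolerate these variations. We ask how much misreporting it must then tolerate too.

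The answer can be almost all the misreporting that is possible. Suppose that a model hides a random bit in the tokenization of its first word and lets the text lean slightly toward that bit. In the rare event that the text contradicts the bit, the model finishes one character at a time. A provider who flips the bit can now bill nearly every output this way. An exact auditor notices at once. However, the reports are exactly those of a faithful provider whose text leans slightly in the other direction.

**Our contributions.** We study audits that must be valid under logit errors of size $\eta$, for bounded outputs and fixed reporting policies.

1. We characterize the largest overcharge that evades every such audit, and give a test that detects anything larger (Theorem 1).
2. We bound this blind spot from both sides. The lower bound is attained, and the upper bound is asymptotically sharp (Theorem 2).
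3. We carry out the construction above for any model with a splittable opening token, preserving its text distribution exactly (Theorem 3). The uncertainty it consumes is asymptotically optimal, including the constant (Theorem 4).
4. We give examples in which a bias on one logit hides a near doubling of the bill, the conditional average is an arbitrarily poor baseline, and detection above the threshold is arbitrarily slow (Section 4).

Our lower bounds hold for auditors who see entire reported tokenizations and have unlimited computation.

**Further related work.** The closest negative result is by Hoque et al. (2026). They empirically evade the test of Artola Velasco et al. (2025a), obtaining about 51% inflation over 1,000 outputs, and note that this does not rule out better audits. We know of no earlier lower bound for all token audits with approximate model access. Egashira et al. (2024) construct models that turn malicious when quantized. Our constructions face the additional constraint that the text distribution must not change.

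Our null hypothesis follows robust testing (Huber, 1965), and our test uses standard betting arguments (Ramdas et al., 2023). Bounded per-step errors generalize the sources of Santha and Vazirani (1986). The lower bound in Theorem 2 adapts a reweighting argument for those sources (Reingold et al., 2004; see also Austrin et al., 2014). Square-root accumulation of such errors is familiar from martingale variation (Mertens and Zamir, 1977) and privacy composition (Dong et al., 2020). Theorem 3 combines posterior martingales (Aumann and Maschler, 1995), Wald's (1945) stopping rule, and the idea of distribution-preserving watermarks (Christ et al., 2024; Kuditipudi et al., 2024).

## 2 Auditing with Approximate Model Access as a Sequential Hypothesis Test

Fix a prompt and a finite vocabulary that contains every single character. A model is a finitely supported distribution over token sequences $T$. Each sequence closes with an unbilled end symbol. We write $\operatorname{len}(T)$ for the token count and $S=\operatorname{str}(T)$ for the text. For a prefix $u$, we write $P(u)$ for its probability and $P(\cdot\mid u)$ for the next-token distribution. Throughout, $0<\eta\le1/2$, $\theta=\tanh\eta$, $\alpha\in(0,1)$, and logarithms are natural.

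The auditor knows a reference model $P$. Let $\mathcal N_\eta(P)$ be the set of models $R$ such that, at every prefix $u$ with $P(u)>0$,

$$R(a\mid u)\propto P(a\mid u)\,e^{z_u(a)}\quad\text{for some errors } |z_u(a)|\le\eta .$$

A *provider* consists of a served model $R\in\mathcal N_\eta(P)$ and a fixed randomized policy $\pi$. In each round, it independently draws $T\sim R$ and reports $\widetilde T\sim\pi(T)$, where $\operatorname{str}(\widetilde T)=\operatorname{str}(T)$. It is *faithful* if $\widetilde T=T$. As in Artola Velasco et al. (2025a), its *intensity* is

$$\mathcal I=\mathbb E[\operatorname{len}(\widetilde T)-\operatorname{len}(T)].$$

An audit observes the reports and flags the provider at a possibly randomized stopping time $\tau\le\infty$. We call it *robust* if $\Pr(\tau<\infty)\le\alpha$ for every faithful provider. We call a provider *undetectable* if every robust audit flags it with probability at most $\alpha$.

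Write $Q\equiv R$ if two models have the same text distribution. The *blind spot* of $P$ is

$$B_\eta(P)=\max\big\{\mathbb E_Q\operatorname{len}-\mathbb E_R\operatorname{len}\;:\;Q,R\in\mathcal N_\eta(P),\ Q\equiv R\big\}.\tag{1}$$

## 3 The Limits of Robust Auditing

All proofs are in Appendix A.

### 3.1 Locating the Detection Threshold

The blind spot is the exact threshold for detection.

**Theorem 1.** *For every reference model $P$:*

*i) For each $I\in[0,B_\eta(P)]$, there is an undetectable provider of intensity $I$.*

*ii) There is a baseline $g$, a function of the text, such that betting on $\operatorname{len}(\widetilde T)-g(S)$ gives a robust audit with*

$$\mathbb E[\tau]\le\frac{8C^2}{\Delta^2}\log\frac{6C}{\alpha\Delta}$$

*against every provider with $\Delta=\mathcal I-B_\eta(P)>0$. Here $C>0$ bounds $|\operatorname{len}-g|$ over all tokenizations of texts that $P$ can produce.*

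The baseline $g$ need not be the conditional average $m(s)=\mathbb E_P[\operatorname{len}(T)\mid S=s]$ used with exact access. To see why, let $D_t^g$ be the change in the conditional $P$-expectation of $\operatorname{len}(T)-g(S)$ when token $t$ is revealed. The choice $g=m$ minimizes $\mathbb E_P\sum_t(D^g_t)^2$, whereas robustness depends on the absolute increments.

**Proposition 1.** *For every $P$,*

$$\lim_{\eta\to0}\frac{B_\eta(P)}{2\eta}=\min_g\ \mathbb E_P\sum_t|D_t^g|.$$

### 3.2 Bounding the Blind Spot

We measure how much the count varies given the text by

$$d=\min_g\mathbb E_P|\operatorname{len}(T)-g(S)|,\qquad \sigma^2=\mathbb E_P\big(\operatorname{len}(T)-m(S)\big)^2 .$$

We measure the *uncertainty* of the next token by

$$h_P(u)=\max_A\ 4P(A\mid u)\big(1-P(A\mid u)\big),$$

where $A$ ranges over sets of next tokens. This is $0$ for a forced token and $1$ for a fair coin, and it never exceeds the next-token entropy in bits. Let $H$ be the largest total of $h_P$ along any output.

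**Theorem 2.** *Let $\kappa=-\log\big(1-(e^{2\eta}-1)^2/4\big)=\eta^2(1+O(\eta))$. For every $P$,*

$$2d\tanh\eta\ \le\ B_\eta(P)\ \le\ 2\sigma\sqrt{\sinh(\kappa H)} .$$

*The lower bound is attained by a model with $d>0$. Moreover, for every $y>0$,*

$$\lim_{\eta\to0}\ \sup_{P:\ \sigma>0,\ H\le y/\eta^2}\frac{B_\eta(P)}{\sigma}=2\sqrt{\sinh y},$$

*even if the supremum is restricted to models that use two tokenizations per text.*

Thus, for any $\eta>0$, a robust audit can detect every overcharge if and only if the text determines the count under $P$. When $\eta^2H$ is small, the loss is at most about $2\eta\sigma\sqrt H$ tokens. When it is large, the worst-case ratio to $\sigma$ grows exponentially.

### 3.3 Constructing a Large Blind Spot for Any Text Distribution

A large blind spot does not require unusual texts or unusual honest bills.

**Theorem 3.** *Let $M$ be any model whose outputs open with a fixed token that can be split into two tokens, and let $\delta\in(0,1/2)$. There is a stopping rule that divides the rest of each output into a head and a possibly empty tail, with*

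$$\mathbb E_M\sum_{\text{steps in the head}}h_M\ \le\ H^*:=\frac{2(1+4\eta)^2\big(\log(1/\delta)+2\eta\big)}{\eta^2}.$$

*Let $W$ be the expected number of characters minus the expected number of tokens in the tail. There are a reference model $P$ and a provider serving exactly $P$ such that:*

*i) $P\equiv M$ and $0\le\mathbb E_P\operatorname{len}-\mathbb E_M\operatorname{len}\le\frac12+\delta W$.*

*ii) The provider is undetectable and has intensity at least $(1-2\delta)W$. It reports each nonempty tail as single characters with probability at least $1-\delta$.*

*iii) Some event, determined by the opening and the head, has probability at most $\delta$ under $P$ and at least $(1-\delta)M(\text{tail is nonempty})$ under the reports.*

The condition on the opening can be met by prepending a token. The budget $H^*$ depends on neither the model nor the output length. For example, suppose that $h_M\ge h_0>0$ at every prefix shorter than the maximum output length. Then the head has at most $H^*/h_0$ billed tokens on average.

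For $\eta=0.1$ and $\delta=0.01$, we have $H^*<1900$, and the provider gains at least 98% of $W$. By part iii), if the tail is usually nonempty, an auditor who may assume exact logits usually catches this provider on the first output, at level $\delta$.

No construction can make a rare event typical with substantially less uncertainty.

**Theorem 4.** *Let $P$ be any reference model and $Q$ the distribution of an undetectable provider's reports. Let an event be determined by the first $\nu$ tokens, for a stopping time $\nu$. If it has probability at most $\delta$ under $P$ and at least $1-\varepsilon$ under $Q$, then*

$$\mathbb E_Q\sum_{t\le\nu}h_P(T_{<t})\ \ge\ \frac{2e^{-2\eta}\big((1-\varepsilon)\log(1/\delta)-\log2\big)}{\eta^2}.$$

In the construction of Theorem 3, the left-hand side is at most $1+(1+2\eta)H^*$. The ratio of the two bounds tends to $1$ as $\eta,\delta,\varepsilon\to0$.

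## 4 Examples

**Does a large blind spot require elaborate logit errors?** It does not. Chatzi et al. (2025) observe that an LLM tends to reuse its earlier tokenization of a word. Consider a stylized version of this habit. The text is `ab` repeated $n\ge2$ times. Occurrence $i$ is emitted as `a|b` with probability $x_i$, and as the single token `ab` otherwise. With $Y_i$ indicating a split, let

$$x_1=\tfrac12,\qquad x_{i+1}=x_i+(Y_i-x_i)/\sqrt n .$$

**Proposition 2.** *Adding $\eta$ to the logit of* `a` *makes the expected count at least $2n-6\sqrt n/\eta$. Subtracting $\eta$ makes it at most $n+6\sqrt n/\eta$. Hence $B_\eta\ge n-12\sqrt n/\eta$.*

When $\eta\sqrt n\to\infty$, a provider can therefore nearly double its bills undetectably. When $\eta\sqrt n\to0$, Theorem 2 gives $B_\eta=o(n)$. The mechanism is that of fixation under weak selection (Kimura, 1962).

**Is it enough to add a margin to the conditional average?** It is not.

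**Proposition 3.** *For every $\delta\in(0,1/2)$ and integer $D\ge1$, there is a model with $B_\eta\le e^{2\eta}\delta D$ for which a faithful provider has $\mathbb E[\operatorname{len}(T)-m(S)]\ge(1-2\delta)D$.*

A constant margin that removes this drift also removes the positive drift of every provider serving $P$ with intensity up to $(1-2\delta)D$. The baseline of Theorem 1 detects all intensities above $e^{2\eta}\delta D$.

**Is detection fast well above the threshold?** With exact access, betting against the known mean count bounds the detection time in terms of $\alpha$, the text length and the intensity. No such bound holds for robust audits.

**Proposition 4.** *For all integers $D,N\ge1$, there is a model with texts of length $O(D+\eta^{-2})$, uniformly in $N$, and with $B_\eta\le4\eta D$. For this model, some provider of intensity at least $D/2$ has $\Pr(\tau\le N)\le2\alpha$ under every robust audit.*

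## 5 Discussion and Limitations

**Model access.** We allow arbitrary logit errors up to $\eta$. The impossibility results persist if more deviations must be tolerated, but need not hold if the auditor has a short list of exact deployments. Our upper bounds do not cover errors that change the support, as can happen under top-$p$ truncation. Protocols with shared sampling seeds (Karvonen et al., 2025) lie outside our setting.

**Choice of reference.** Theorem 3 modifies the reference model, so it matters most when the provider supplies that model. For an unmodified model, the applicable results are Theorems 1 and 2.

**Computation and evaluation.** The baseline in Theorem 1 solves a linear program that can be exponentially large. In Theorem 3, sampling and misreporting use only the logits from one generation of $M$. However, evaluating $P$ on a spelled-out tail requires summing over tokenizations. We have not measured the blind spots of deployed models, and our results do not contradict the experiments of Artola Velasco et al. (2025a).

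## 6 Conclusions

Under bounded logit errors, the guarantee of detecting every overcharge survives exactly for models whose text determines their token count. For other models, the loss is small relative to $\sigma$ while the total uncertainty is well below $1/\eta^2$. Well beyond that scale, a suitable reference model lets a provider bill most characters as tokens without being detected.

## A Proofs

### A.1 Auxiliary Lemmas

Let $\Omega$ be the finite set of all tokenizations of texts that $P$ can produce. Note that $(1+\theta)/(1-\theta)=e^{2\eta}$.

**Lemma 1.** *The set $\mathcal N_\eta(P)$ is the polytope of distributions $R$ on the support of $P$ satisfying*

$$\frac{R(ua)}{P(ua)}\le e^{2\eta}\frac{R(ua')}{P(ua')}\qquad\text{whenever }P(ua),P(ua')>0 .$$

*Proof.* Members of $\mathcal N_\eta(P)$ satisfy these linear inequalities. Conversely, by induction from the empty prefix, the inequalities force $R(u)>0$ whenever $P(u)>0$. They then say that $\log(R(a\mid u)/P(a\mid u))$ ranges over an interval of length at most $2\eta$. Subtracting its midpoint gives $z_u$. ∎

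**Lemma 2.** *If $Q,R\in\mathcal N_\eta(P)$ and $Q\equiv R$, then some undetectable provider serves $R$ and has reports distributed as $Q$.*

*Proof.* Given $T$, report a sample from $Q(\cdot\mid S=\operatorname{str}(T))$. The reports are then distributed as those of a faithful provider serving $Q$. ∎

**Lemma 3.** *If $f$ takes values in an interval of length $2r$, then $\operatorname{Var}_{P(\cdot\mid u)}f\le r^2h_P(u)$.*

*Proof.* Variance is convex in $f$, so it is maximized when $f$ takes only the two endpoint values. If $A$ is the set where $f$ is larger, the variance is $4r^2P(A\mid u)(1-P(A\mid u))$. ∎

**Lemma 4.** *Let $X:\Omega\to[-C,C]$ satisfy $\mathbb E_RX\le0$ for all $R\in\mathcal N_\eta(P)$. There is a robust audit with $\mathbb E[\tau]\le8(C/\Delta)^2\log(6C/(\alpha\Delta))$ whenever $\mathbb EX(\widetilde T)\ge\Delta>0$.*

*Proof.* Flag the provider when

$$Z_i=\sum_{j\ge1}2^{-j}\prod_{r\le i}\big(1+2^{-j}X(\widetilde T_r)/C\big)$$

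exceeds $1/\alpha$. For a faithful provider, $Z$ is a nonnegative supermartingale with $Z_0=1$. By Ville's inequality, it ever exceeds $1/\alpha$ with probability at most $\alpha$.

If $\mathbb EX(\widetilde T)\ge\Delta$, choose $j\ge1$ with $\Delta/(4C)<2^{-j}\le\Delta/(2C)$. The logarithm of the $j$-th product is a random walk with steps at most $\log(3/2)$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, its drift is at least $2^{-j}(\Delta/C-2^{-j})\ge\Delta^2/(8C^2)$. The audit has stopped by the time this walk first exceeds $\log(2^j/\alpha)$. Up to and including that time, the walk is at most $\log(6C/(\alpha\Delta))$. Wald's identity at truncated stopping times and monotone convergence give the bound. ∎

Several examples use the vocabulary {`a`, `aa`, `+`, `−`} and three components:

- A *hidden bit* is the text `aaa`, tokenized as `aa|a` or `a|aa`.
- A *visible sign* is one token, `+` or `−`, identified with $\pm1$.
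- A *payload of size $D$ with $k$ splits* is $2k$ tokens `a` followed by $D-k$ tokens `aa`. It has $D+k$ tokens, and its text does not depend on $k$.

Changing the mean of a uniform bit or sign to $\pm\theta$ is a logit error of size $\eta$.

### A.2 Proof of Theorem 1

For part i), let $(Q,R)$ attain the maximum in Eq. 1. For $\lambda\in[0,1]$, the mixture $\lambda Q+(1-\lambda)R$ lies in $\mathcal N_\eta(P)$ by Lemma 1 and has the same texts as $R$. Lemma 2 gives an undetectable provider of intensity $\lambda B_\eta(P)$.

For part ii), Eq. 1 is a feasible, bounded linear program. Assign a multiplier $g(s)$ to each constraint $Q(S=s)=R(S=s)$. Linear programming duality gives

$$B_\eta(P)=\min_g\Big[\max_{Q\in\mathcal N_\eta(P)}\mathbb E_Q(\operatorname{len}-g)-\min_{R\in\mathcal N_\eta(P)}\mathbb E_R(\operatorname{len}-g)\Big],\tag{2}$$

with the minimum attained. Shift a minimizer by a constant so that the inner maximum is $0$, and set $X=\operatorname{len}-g$. Then $-B_\eta(P)\le\mathbb E_RX\le0$ throughout $\mathcal N_\eta(P)$. Since policies preserve the text,

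$$\mathbb EX(\widetilde T)=\mathcal I+\mathbb E_RX\ge\Delta .$$

Lemma 4 completes the proof. ∎

### A.3 Proof of Proposition 1

For a function $X$ of the output, put $D(u,a)=\mathbb E_P[X\mid ua]-\mathbb E_P[X\mid u]$ and $V(X)=\sum_{u,a}P(ua)|D(u,a)|$. Telescoping and $\sum_aP(a\mid u)D(u,a)=0$ give

$$\mathbb E_QX-\mathbb E_PX=\sum_{u,a}Q(u)\big(Q(a\mid u)-P(a\mid u)\big)D(u,a).$$

For $Q\in\mathcal N_\eta(P)$ with errors $z_u$, let $\bar z_u$ be the mean of $z_u$ under $P(\cdot\mid u)$. Then

$$Q(u)=P(u)(1+O(\eta)),\qquad Q(a\mid u)=P(a\mid u)\big(1+z_u(a)-\bar z_u+O(\eta^2)\big),$$

with constants depending only on the maximum output length. Hence

$$\mathbb E_QX-\mathbb E_PX=\sum_{u,a}P(ua)z_u(a)D(u,a)+O(\eta^2V(X)).$$

The sum has maximum $\eta V(X)$ and minimum $-\eta V(X)$ over the allowed errors. The bracket in Eq. 2 is therefore $2\eta V(\operatorname{len}-g)(1+O(\eta))$, uniformly in $g$. Minimizing over $g$ proves the claim. ∎

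### A.4 Proof of Theorem 2

**Lower bound.** Let $\mu(S)$ be a conditional median of the count. Set $\varphi=\operatorname{sign}(\operatorname{len}-\mu(S))$ where the count differs from $\mu(S)$. Where they agree, the median property lets us choose $\varphi\in[-1,1]$ so that $\mathbb E_P[\varphi\mid S]=0$. Then $\mathbb E_P[\varphi\operatorname{len}]=d$.

The models $(1\pm\theta\varphi)P$ have the same texts as $P$. Their prefix probabilities are between $1-\theta$ and $1+\theta$ times those of $P$, so they lie in $\mathcal N_\eta(P)$ by Lemma 1. Their expected counts differ by $2\theta d$. For the model uniform on `aa` and `a|a`, we have $d=1/2$ and $B_\eta=\theta$, so equality holds.

**Upper bound.** Let $(Q,R)$ be feasible in Eq. 1, and put $\Lambda=Q/P$ and $\Lambda'=R/P$. Since $Q\equiv R$,

$$\mathbb E_Q\operatorname{len}-\mathbb E_R\operatorname{len}=\mathbb E_P\big[(\Lambda-\Lambda')(\operatorname{len}-m(S))\big]\le\sigma\|\Lambda-\Lambda'\|_{L^2(P)}.\tag{3}$$

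At a prefix $u$, let $\rho,\rho'$ be the one-step likelihood ratios and let $h=h_P(u)\in[0,1]$. Each ratio has mean $1$ and the form $e^z/\mathbb Ee^z$, with $\mathbb Ee^z\ge e^{-\eta}$. By Lemma 3, its variance is at most $vh$, where $v=e^{2\eta}\sinh^2\eta=1-e^{-\kappa}$. Consequently,

$$\mathbb E\rho^2\le1+vh\le e^{\kappa h},\qquad \mathbb E\rho\rho'\ge1-vh\ge(1-v)^h=e^{-\kappa h}.$$

Let $H_t$ be the uncertainty accumulated in $t$ steps, and let $\Lambda_t,\Lambda'_t$ be the prefix likelihood ratios. Under $P$, the process $\Lambda_t^2e^{-\kappa H_t}$ is a supermartingale, and $\Lambda_t\Lambda'_te^{\kappa H_t}$ is a submartingale. As $H_t\le H$, we obtain $\mathbb E_P\Lambda^2\le e^{\kappa H}$, the same bound for $\Lambda'$, and $\mathbb E_P\Lambda\Lambda'\ge e^{-\kappa H}$. Thus $\|\Lambda-\Lambda'\|^2\le4\sinh(\kappa H)$.

**Sharpness.** Let $n=\lfloor y/\eta^2\rfloor-1$ and let $c$ be a positive integer. The model $P$ emits a uniform hidden bit $b\in\{\pm1\}$ and $n$ independent uniform visible signs $x_i$. It ends with a payload of size $c2^n$ with $\lfloor c\Lambda(b,x)\rfloor$ splits, where

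$$\Lambda(b,x)=\prod_{i=1}^n(1+\theta bx_i).$$

It uses two tokenizations per text and has $H=n+1$. Put $\Lambda'(b,x)=\Lambda(-b,x)$. The models $Q=\Lambda P$ and $R=\Lambda'P$ lie in $\mathcal N_\eta(P)$, and summing over $b$ shows that $Q\equiv R$.

The residual $\operatorname{len}-m(S)$ differs from $\frac c2(\Lambda-\Lambda')$ by at most $1/2$. As $c\to\infty$, the left-hand side of Eq. 3 divided by $\sigma$ therefore tends to

$$\|\Lambda-\Lambda'\|=\sqrt{2(1+\theta^2)^n-2(1-\theta^2)^n}.$$

As $\eta\to0$, this tends to $2\sqrt{\sinh y}$, matching the upper bound. ∎

### A.5 Proof of Theorem 3

**The stopping rule.** Let $T=(T_1,T_2,\dots)$ be the output of $M$ after the opening token, and put $\gamma=2\eta/(1+2\eta)$. For each prefix $u$, choose a set $A_u$ attaining the maximum in $h_M(u)$. Starting from $p_0=1/2$, define, with $u=T_{<t}$,

$$\xi_t=\mathbf 1\{T_t\in A_u\}-M(A_u\mid u),\qquad p_t=p_{t-1}+\gamma p_{t-1}(1-p_{t-1})\xi_t .$$

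Under $M$, this is a martingale in $(0,1)$, and $\mathbb E[\xi_t^2\mid u]=h_M(u)/4$. Let $\nu$ be the first step at which $p_t\notin(\delta,1-\delta)$ or the output ends. The head is $T_{\le\nu}$, and the tail is the remainder.

Set $w_+=p_\nu$ and $w_-=1-p_\nu$. Both have mean $1/2$, so $M_b=2w_bM$ is a distribution for each sign $b$, and $(M_++M_-)/2=M$. In the tail, both have the next-token distributions of $M$. In the head, the martingale property gives

$$\frac{M_+(T_t\mid u)}{M(T_t\mid u)}=1+\gamma(1-p_{t-1})\xi_t,\qquad\frac{M_-(T_t\mid u)}{M(T_t\mid u)}=1-\gamma p_{t-1}\xi_t .\tag{4}$$

For fixed $p=p_{t-1}$, let $F(\xi)=\log(1+\gamma(1-p)\xi)-\log(1-\gamma p\xi)$. On $[-1,1]$,

$$F(0)=0,\qquad 0\le F'\le\frac{\gamma}{1-\gamma}=2\eta .\tag{5}$$

**The reference model and the reports.** Call $b$ *unlikely* if $w_b\le\delta$. At most one sign is unlikely, and exactly one is if the tail is nonempty. Define a tokenization $\operatorname{enc}(b,T)$ of the original text as follows:

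- Keep the opening token if $b=+$, and split it if $b=-$.
- Keep the head.
- Spell out the tail in single characters if $b$ is unlikely, and keep it otherwise.

Draw $T\sim M$, and then draw $b$ with probability $w_b$. Let $P$ be the distribution of $\operatorname{enc}(b,T)$ and $Q$ that of $\operatorname{enc}(-b,T)$. Then $P\equiv Q\equiv M$. Equivalently, both models choose a uniform sign $b$ and output $\operatorname{enc}(b,T)$, with $T\sim M_b$ under $P$ and $T\sim M_{-b}$ under $Q$.

**Undetectability.** We check that $Q\in\mathcal N_\eta(P)$. The opening has the same distribution under both models, and its first token determines $b$.

In the head, the logarithm of the ratio of their next-token probabilities is $\pm F(\xi_t)$. At a given prefix, $\xi_t$ takes at most two values, at distance $1$. By Eq. 5, this logarithm ranges over an interval of length at most $2\eta$.

Given the opening and the complete head, the tail has the same distribution and the same encoding under both models. All their remaining next-token probabilities therefore agree. Hence $Q\in\mathcal N_\eta(P)$, and Lemma 2 with $R=P$ gives an undetectable provider whose reports follow $Q$.

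**The bills.** Both models split the opening with probability $1/2$. Given $T$ with a nonempty tail, $P$ spells it out with probability $\min(w_+,w_-)\le\delta$, while $Q$ does so with probability $\max(w_+,w_-)\ge1-\delta$. Taking expectations proves parts i) and ii). For part iii), take the event that the encoded sign is unlikely.

**The uncertainty of the head.** Let $\psi(p)=(2p-1)\log\frac p{1-p}$. Then $\psi(1/2)=0$ and $\psi''(p)=1/(p(1-p))^2$. Each step changes $\log\frac{p}{1-p}$ by $F(\xi_t)$, whose absolute value is at most $2\eta$. Therefore

$$\psi(p_\nu)\le\log(1/\delta)+2\eta .$$

For $x$ between $p_{t-1}$ and $p_t$, we have $x(1-x)\le(1+\gamma)p_{t-1}(1-p_{t-1})$. Indeed, one factor grows by a ratio of at most $1+\gamma$ and the other does not grow. Taylor's theorem now gives, at each step of the head,

$$\mathbb E\big[\psi(p_t)-\psi(p_{t-1})\mid u\big]\ \ge\ \frac{\gamma^2\,\mathbb E[\xi_t^2\mid u]}{2(1+\gamma)^2}=\frac{\eta^2h_M(u)}{2(1+4\eta)^2}.$$

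Summing up to the bounded stopping time $\nu$ proves the bound $H^*$.

Finally, we verify the comparison after Theorem 4. The same two-factor argument and Eq. 4 give $h_{M_b}\le(1+\gamma)h_M\le(1+2\eta)h_M$. The opening contributes uncertainty $1$, and the head has the same marginal distribution under $Q$ and $M$. The expected total of $h_P$ under $Q$, through the end of the head, is thus at most $1+(1+2\eta)H^*$. ∎

### A.6 Proof of Theorem 4

First, $Q\in\mathcal N_\eta(P)$. Otherwise, Lemma 1 and hyperplane separation would give a function $X$ on $\Omega$ with $\max_{R\in\mathcal N_\eta(P)}\mathbb E_RX=0<\mathbb E_QX$. The audit of Lemma 4 would then flag the provider almost surely.

Fix a prefix $u$ with errors $z$, and let $P_s(a)\propto P(a\mid u)e^{sz(a)}$ for $s\in[0,1]$. Since $P_s\le e^{2\eta}P(\cdot\mid u)$, Lemma 3 gives $\operatorname{Var}_{P_s}z\le e^{2\eta}\eta^2h_P(u)$. Hence

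$$\operatorname{KL}\big(Q(\cdot\mid u)\,\|\,P(\cdot\mid u)\big)=\int_0^1s\operatorname{Var}_{P_s}(z)\,ds\le\tfrac12e^{2\eta}\eta^2h_P(u).$$

By the chain rule, the divergence between the distributions of $T_{\le\nu}$ is at most $\frac12e^{2\eta}\eta^2\,\mathbb E_Q\sum_{t\le\nu}h_P(T_{<t})$. By data processing, it is at least the divergence between the indicators of the event, which is at least $(1-\varepsilon)\log(1/\delta)-\log2$. ∎

### A.7 Proof of Proposition 2

Let $Q$ add $\eta$ to the logit of `a`. Given $x_i=x$, it splits with probability $q=xe^\eta/(1-x+xe^\eta)$, and

$$q-x\ge(1-e^{-\eta})x(1-x)\ge\tfrac\eta2x(1-x).$$

The drift of $x_i$ is $(q-x)/\sqrt n$, and $x_{n+1}-x_1\le1/2$. It follows that $\sum_{i\le n}\mathbb E_Q[x_i(1-x_i)]\le\sqrt n/\eta$.

By convexity of the exponential,

$$\mathbb E_Q\big[e^{-\eta(Y_i-x)}\mid x_i=x\big]=\frac{e^{\eta x}}{1-x+xe^\eta}\le1 .$$

Thus $e^{-\eta\sqrt n\,x_i}$ is a supermartingale, and Markov's inequality gives $Q(x_i<1/4)\le e^{-\eta\sqrt n/4}\le2/(\eta\sqrt n)$.

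Since $1-q\le1-x\le4x(1-x)+\mathbf 1\{x<1/4\}$, the expected number of unsplit occurrences is at most $6\sqrt n/\eta$. The claim for $-\eta$ follows from the symmetry $(x_i,Y_i)\mapsto(1-x_i,1-Y_i)$. Both models produce the same text, which gives the bound on $B_\eta$. ∎

### A.8 Proof of Proposition 3

Let $n=\lceil12\log(1/\delta)/\theta^2\rceil$. The model $P$ first emits a hidden bit, which is *common* with probability $1-\delta$ and *rare* otherwise. It then emits $n$ independent visible signs, with mean $0$ in the common case and $\theta$ in the rare case. It ends with a payload of size $2D$, with $D$ splits in the common case and none in the rare case. Thus $\operatorname{len}=\ell_0+D\cdot\mathbf 1\{\text{common}\}$ for a constant $\ell_0$.

Every model in $\mathcal N_\eta(P)$ gives the rare case probability at most $e^{2\eta}\delta$. Hence $B_\eta\le e^{2\eta}\delta D$.

Let $R\in\mathcal N_\eta(P)$ agree with $P$ except that the signs have mean $\theta$ in both cases. With $\Lambda=\prod_i(1+\theta x_i)$, Bayes' rule gives

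$$\frac{m(S)-\ell_0}{D}=\frac{1-\delta}{1-\delta+\delta\Lambda}\le\min\{1,(\delta\Lambda)^{-1}\}\le(\delta\Lambda)^{-1/2}.$$

Moreover,

$$\mathbb E_R\Lambda^{-1/2}=\Big(\frac{\sqrt{1+\theta}+\sqrt{1-\theta}}2\Big)^n\le e^{-n\theta^2/8}\le\delta^{3/2}.$$

Therefore $\mathbb E_Rm(S)\le\ell_0+\delta D$, whereas $\mathbb E_R\operatorname{len}=\ell_0+(1-\delta)D$. ∎

### A.9 Proof of Proposition 4

Let $n=\lceil4/\theta^2\rceil$ and $\varepsilon=\alpha/(4N)$. The model $P$ emits $n$ independent uniform hidden bits $x_i\in\{\pm1\}$. With probability $\varepsilon$, it then *reveals* them by emitting `+` followed by $x$ as visible signs. Otherwise it emits `−`. It ends with a payload of size $D$, with $D$ splits if $\sum_ix_i>0$ and none otherwise.

Suppose that $Q\equiv R$ in $\mathcal N_\eta(P)$. A revealing text determines $x$, so

$$Q(x)\,Q(\text{reveal}\mid x)=R(x)\,R(\text{reveal}\mid x).$$

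Both conditional probabilities lie in $[e^{-2\eta}\varepsilon,e^{2\eta}\varepsilon]$. Hence $R(x)\ge e^{-4\eta}Q(x)$ for all $x$, and the two distributions of $x$ are within total variation distance $4\eta$. The count is a function of the text plus $D\cdot\mathbf 1\{\sum_ix_i>0\}$. Thus $B_\eta\le4\eta D$.

Now let $R_\pm\in\mathcal N_\eta(P)$ give the hidden bits mean $\pm\theta$ and otherwise agree with $P$. The provider serves $R_-$ and reports revealing outputs faithfully. On all other outputs, it negates the hidden bits and retokenizes the payload to match. Hoeffding's inequality gives $R_-(\sum_ix_i\ge0)\le e^{-n\theta^2/2}\le e^{-2}$, so

$$\mathcal I\ge(1-\varepsilon)(1-2e^{-2})D\ge D/2 .$$

The distribution of each report is within total variation distance $\varepsilon$ of $R_+$. A robust audit therefore flags the provider within $N$ outputs with probability at most $\alpha+N\varepsilon\le2\alpha$. ∎
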